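# Exit Times Give a Short Proof That General Value Discrepancies Detect Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can test whether its observations are Markov by comparing Monte Carlo and temporal-difference predictions. Koepernik, Tao, Parr, Konidaris and Allen showed that, for episodes of bounded length, this test is complete once the predicted feature and the discount may be arbitrary functions of the observation. Their proof passes through separating classes on spaces of multisets. We prove the same theorem in three short steps, using only bounded convergence and the uniqueness of power series coefficients. The idea is to ask only how long a trajectory stays in a given set. The argument also covers continuous observation spaces, and an example shows that the bound on episode length cannot be dropped.

## 1 Introduction

Monte Carlo (MC) prediction averages over the trajectories that an agent actually experiences. Temporal-difference (TD) prediction behaves as though observations formed a Markov chain. Any disagreement between the two is therefore evidence that the agent needs memory. Allen et al. (2024) turned this into a learning signal, the λ-discrepancy.

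Koepernik et al. (2025) allowed arbitrary features in place of the reward, and let the discount depend on the observation. Their main result, Theorem 6, says that the resulting *general value discrepancy* (GVD) vanishes identically exactly when the MC and TD trajectory laws agree. The only earlier proof we know is theirs. It takes four lemmas, which build a Polish space of multisets, find a separating class on it, recover conditional laws given the unordered history, and finally restore the order.

This note makes two contributions.

(1) We give a short, self-contained proof of the full theorem (Section 3). Constant discounts already force an ordering of the observations. Once that ordering is known, following a given path is the same event as staying in a given set, and discounting measures such events directly.

(2) We examine the two standing assumptions (Section 4). The same three steps work without finiteness of the observation space, whereas the theorem fails without the bound on episode length. The main proof uses neither result.

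## 2 Background

We use the setting of Koepernik et al. (2025). Fix a partially observable Markov decision process (POMDP) with finitely many states, actions and observations, and a policy $\pi$ that acts on the current observation. We suppress $\pi$ from the notation. An episode produces states $s_t$ and observations $\omega_t\in\Omega$ up to the time $H$ at which it reaches the terminal state, and $H\le H_{\max}$ almost surely. Observations that never occur are removed from $\Omega$.

**Two trajectory laws.** Let $W(s\mid\omega)$ be the expected number of times in an episode at which $(s_t,\omega_t)=(s,\omega)$, normalized to sum to one over $s$. Start with observation $\omega$ and a state drawn from $W(\cdot\mid\omega)$, and run the POMDP to termination. The law of the observed trajectory $(\omega^{(0)},\dots,\omega^{(H)})$ is $P_{\rm MC}(\cdot\mid\omega)$.

For a string $x_{0:t}=x_0\cdots x_t$ of observations, let $N(x_{0:t})$ be its expected number of occurrences as a consecutive block of an episode. Since $(s_t,\omega_t)$ is a time-homogeneous Markov chain, the definition reads

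$$P_{\rm MC}(\text{the trajectory begins with }x_{0:t}\mid x_0)=\frac{N(x_{0:t})}{N(x_0)}.\tag{1}$$

In particular, $H\le H_{\max}$ under $P_{\rm MC}$.

The law $P_{\rm TD}(\cdot\mid\omega)$ of the *effective MDP* is obtained by redrawing the hidden state from $W$ after every observation. It is the Markov chain started at $\omega$ that moves from $x$ to $y$ with probability $K(x,y)=N(xy)/N(x)$, and stops with the remaining probability. No length bound is imposed on this chain. The equality $P_{\rm MC}=P_{\rm TD}$, meaning equality for every starting observation, says that the observation trajectory is Markov with kernel $K$.

Call $x_{0:t}$ a *walk of $t$ steps* if $K(x_i,x_{i+1})>0$ for all $i<t$. Under either law, only a walk can begin the trajectory with positive probability. For $P_{\rm TD}$ this is the definition, and for $P_{\rm MC}$ it follows from (1), because $N(x_{0:t})\le N(x_ix_{i+1})$.

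**The discrepancy.** For $f\colon\Omega\to\mathbb R$ and $\gamma\colon\Omega\to(0,1)$, the pseudo-return and the GVD are

$$F_{f,\gamma}=\sum_{t=0}^{H}\gamma(\omega^{(0)})\cdots\gamma(\omega^{(t-1)})\,f(\omega^{(t)}),\qquad \Lambda_{f,\gamma}=\big\|\mathbb E_{\rm MC}[F_{f,\gamma}\mid\cdot\,]-\mathbb E_{\rm TD}[F_{f,\gamma}\mid\cdot\,]\big\|_2 .$$

Thus $\Lambda_{f,\gamma}=0$ means that the two expectations agree from every starting observation.

## 3 Value Discrepancies and Exit Times

For $B\subseteq\Omega$ and $t\ge0$, let

$$E_t(B)=\{H\ge t\ \text{ and }\ \omega^{(0)},\dots,\omega^{(t)}\in B\}$$

be the event that the trajectory lasts until time $t$ without leaving $B$. These are the only events we need to measure.

**Theorem 1** (Koepernik et al., 2025, Theorem 6)**.** *The following are equivalent.*

*(i) $\Lambda_{f,\gamma}=0$ for all $f\colon\Omega\to\mathbb R$ and all $\gamma\colon\Omega\to(0,1)$.*

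*(ii) $\Lambda_{f,\gamma}=0$ for all indicators $f$ of single observations and all $\gamma\colon\Omega\to(0,1)$.*

*(iii) $P_{\rm MC}=P_{\rm TD}$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) because $F_{f,\gamma}$ is linear in $f$. Assume (i).

*Step 1: exit times agree.* Let $f=\mathbf 1_B$, and let $\gamma$ equal $z$ on $B$ and $\varepsilon$ elsewhere, where $0<\varepsilon\le z<1$. Then $0\le F_{f,\gamma}\le 1/(1-z)$, and $F_{f,\gamma}\to\sum_t z^t\mathbf 1_{E_t(B)}$ as $\varepsilon\to0$. This limit therefore has the same expectation under both laws, for every $z\in(0,1)$. Comparing coefficients of $z^t$ gives

$$P_{\rm MC}(E_t(B)\mid\omega)=P_{\rm TD}(E_t(B)\mid\omega)\qquad\text{for all }B,\ t,\ \omega.\tag{2}$$

*Step 2: observations are ordered.* For $B=\Omega$ and $t>H_{\max}$, the left side of (2) is zero. A walk of $t$ steps from $\omega$ would make the right side positive, so there is none. We may thus define $h(x)$ as the number of steps in a longest walk from $x$. If $K(x,y)>0$, prefixing $x$ to a longest walk from $y$ shows that $h(x)>h(y)$. So $h$ strictly decreases along every walk.

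*Step 3: exit times determine the law.* Given a walk $x_{0:t}$, take $B=\{x_0,\dots,x_t\}$. Any walk of $t$ steps in $B$ has $t+1$ distinct entries, so it lists all of $B$ in decreasing order of $h$, and hence equals $x_{0:t}$. Under both laws, $E_t(B)$ is therefore almost surely the event that the trajectory begins with $x_{0:t}$. By (2), the laws give each such beginning the same probability. They give every other beginning probability zero. The probabilities of all finite beginnings determine a trajectory law, so $P_{\rm MC}=P_{\rm TD}$. □

> **Example 1** (Parity Check)**.** Consider the three bits in the parity example of Allen et al. (2024), in the form given by Koepernik et al. (2025). The agent sees $(1,c_1),(2,c_2),(3,c_3)$, where $c_1,c_2$ are independent fair bits and $c_3=c_1\oplus c_2$. Take $B=\{(1,0),(2,0),(3,0)\}$ and start at $(1,0)$. The limiting pseudo-return in Step 1 has expectation $1+z/2+z^2/2$ under $P_{\rm MC}$ and $1+z/2+z^2/4$ under $P_{\rm TD}$. The coefficients of $z^2$ are the probabilities that the two laws give to the path $000$.

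## 4 Continuous Observations and Unbounded Episodes

**Continuous observations.** Koepernik et al. (2025) remark that finiteness is inessential, and they state their first three technical lemmas for Polish spaces. Their last lemma, however, argues with individual trajectories of positive probability. The function $h$ makes sense without such trajectories, so our proof carries over.

Let $\Omega$ be a standard Borel space, and let an episode be any random sequence $\omega_{0:H}$ with $H\le H_{\max}$. In place of (1), use the law of a random suffix,

$$P(C)=\frac{\mathbb E\big[\sum_{t=0}^H\mathbf 1\{\omega_{t:H}\in C\}\big]}{\mathbb E[H+1]}.\tag{3}$$

Let $\mu$ be the law of $\omega^{(0)}$ under $P$, and let $K(x,dy)=P(H\ge1,\ \omega^{(1)}\in dy\mid\omega^{(0)}=x)$. Let $Q$ be the law of the Markov chain with initial law $\mu$ and substochastic kernel $K$. Define $\Lambda_{f,\gamma}$ as the $L^2(\mu)$ distance between the conditional expectations of $F_{f,\gamma}$ given $\omega^{(0)}$ under $P$ and under $Q$. For finite $\Omega$, conditioning $P$ and $Q$ on $\omega^{(0)}$ gives back $P_{\rm MC}$ and $P_{\rm TD}$.

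**Theorem 2** (General observations)**.** *We have $P=Q$ if and only if $\Lambda_{f,\gamma}=0$ for all bounded measurable $f$ and all measurable $\gamma\colon\Omega\to(0,1)$ with $\sup\gamma<1$.*

**Unbounded episodes.** The bound $H_{\max}$ enters the proof only in Step 2, and the definitions of Section 2 make sense whenever $\mathbb E[H]<\infty$. Nevertheless, the bound is needed.

**Proposition 3** (Unbounded episodes)**.** *There is a finite POMDP with one action and geometrically distributed episode length for which $P_{\rm MC}\ne P_{\rm TD}$, but $\Lambda_{f,\gamma}=0$ for all $f$ and $\gamma$.*

Both results are proved in Appendix A.

## 5 Related Work

**Value Discrepancies.** We take the effective MDP from Allen et al. (2024). The GVD and Theorem 1 are due to Koepernik et al. (2025), and we keep two of their ideas. One is to isolate a timestep by comparing coefficients in a scalar discount (their Theorem 4 and Lemma 10). The other is that bounded episodes rule out cycles in the effective MDP when the discrepancy vanishes, so that the order of observations can be recovered (their Lemma 11).

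The simplification comes from establishing the order first and testing with indicators of sets. Their route first identifies the law of the next observation given each multiset of earlier ones, and only then learns that no observation repeats. In our proof multiplicities never arise. This removes the quotient space of their Lemma 8. It removes the separating-class theorem, Tietze extension and prime factorization of their Lemma 9. It also removes the induction over conditional laws in their Lemma 10. Theorem 2 shows that these savings do not depend on $\Omega$ being finite.

**Discounting as Termination.** Setting a discount to zero in order to end a prediction is a standard use of general value functions (Sutton et al., 2011). Ranking the vertices of an acyclic graph by their longest outgoing paths is a standard way to sort it topologically.

**Unordered Observations.** Pemmasani (2026) studies what the law of occupation times determines about an irreducible Markov chain, where time reversal is one source of ambiguity. That work compares two Markov chains, whereas here only one process is known to be Markov. Our counterexample concatenates independent blocks and applies a uniform random shift. This is a familiar way to make a dependent stationary sequence imitate an independent one; see, for example, Bradley & Pruss (2009).

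## 6 Conclusion

The completeness of the GVD reduces to a statement about exit times. Vanishing discrepancy makes the MC and TD exit times from every set agree in law. The exit time from the whole space orders the observations, and the exit times from smaller sets then give the probability of each path.

## Appendix A. Proof Details

### A.1 Proof of Theorem 2

If $P=Q$, all discrepancies vanish. For the converse we follow the three steps of Theorem 1.

*Step 1.* Averaging over $\mu$ shows that $F_{f,\gamma}$ has the same expectation under $P$ and $Q$. The same choice of $f$ and $\gamma$ as before gives $P(E_t(B))=Q(E_t(B))$ for all measurable $B$ and all $t$.

*Step 2.* Let $u_t(x)=(K^t\mathbf 1)(x)$ be the probability that the chain started at $x$ makes at least $t$ steps. It is nonincreasing in $t$. Define the measurable function

$$h(x)=\sup\{t\ge 0:u_t(x)>0\}.$$

Taking $B=\Omega$ in Step 1 gives $\int u_{H_{\max}+1}\,d\mu=0$, so $h\le H_{\max}$ holds $\mu$-almost everywhere. If $h(x)=k<\infty$, then

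$$0=u_{k+1}(x)=\int u_k(y)\,K(x,dy),$$

so $h(y)<k$ for $K(x,\cdot)$-almost every $y$. Hence, $Q$-almost surely, $h$ starts at a value at most $H_{\max}$ and strictly decreases along the trajectory.

The same holds under $P$. Indeed, $P$ and $Q$ agree on the first observation and the first transition. By (3), a property that holds $P$-almost surely for the first observation or transition holds almost surely for every observation or transition of an episode, and therefore of each suffix.

*Step 3.* We show that $P$ and $Q$ agree on every event

$$\{H\ge t,\ \omega^{(0)}\in B_0,\dots,\omega^{(t)}\in B_t\}\tag{4}$$

with $B_0,\dots,B_t$ measurable. Split each $B_i$ by the value of $h$ and discard null events. We may then assume that $h$ has a constant finite value $k_i$ on $B_i$. Unless $k_0>\dots>k_t$, event (4) is null under both laws.

If $k_0>\dots>k_t$, put $B=B_0\cup\dots\cup B_t$. A sequence of $t+1$ points of $B$ along which $h$ strictly decreases must visit $B_0,\dots,B_t$ in that order. So (4) equals $E_t(B)$ almost surely under both laws, and Step 1 applies. The events (4) are closed under intersection and generate the σ-field of trajectories. Thus $P=Q$. □

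### A.2 Proof of Proposition 3

**Construction.** For $b\in\{-1,1\}^6$, let

$$g(b)=\tfrac18(b_1-b_2)(b_3-b_4)(b_5-b_6),\qquad \rho(b)=2^{-6}\big(1+g(b)\big).$$

Since $|g|\le1$ and $\sum_b g(b)=0$, the function $\rho$ is a probability distribution. Concatenate independent blocks with law $\rho$, and start reading at a uniformly chosen position of the first block. This gives a stationary sequence $Y_0,Y_1,\dots$.

Let $H$ be independent of $Y$, with $\Pr(H>t)=2^{-t}$ for $t\ge0$. The episode is $(Y_0,\dots,Y_{H-1},\dagger)$, where $\dagger$ is the observation of the terminal state. This is a finite POMDP: a nonterminal state records the current block and position, and each transition terminates with probability $1/2$. By (1) and stationarity, $P_{\rm MC}(\cdot\mid y)$ is the law of the episode given $Y_0=y$, for $y=\pm1$.

**A cancellation.** Let $Z_0,Z_1,\dots$ be independent fair signs, independent of $H$. We claim that

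$$\mathbb E\,G(Y_0,\dots,Y_t)=\mathbb E\,G(Z_0,\dots,Z_t)\tag{5}$$

whenever $G(y_0,\dots,y_t)$ is symmetric in $y_1,\dots,y_{t-1}$.

Condition on the starting position. The complete blocks $b^1,\dots,b^m$ that meet the times $0,\dots,t$ have density $\prod_j(1+g(b^j))$ with respect to independent fair signs. Expand this product. The constant term gives the right side of (5). Every other term contains some factor $g(b^j)$.

Of the three disjoint pairs of adjacent positions in that factor, at least one contains neither time $0$ nor time $t$. That pair lies wholly inside $\{1,\dots,t-1\}$ or wholly outside $\{0,\dots,t\}$. Swapping its two signs preserves $G$ and the uniform law, and negates the term. So the term contributes zero, which proves (5).

**The discrepancies vanish.** By (5) with $t=1$, the signs $Y_0,Y_1$ are independent and fair. Hence $P_{\rm TD}(\cdot\mid y)$ is the law of $(Z_0,\dots,Z_{H-1},\dagger)$ given $Z_0=y$. For each fixed value of $H$, every summand of $\mathbf 1\{\omega^{(0)}=y\}F_{f,\gamma}$ is a function to which (5) applies. The MC and TD expectations therefore agree from $y=\pm1$. From $\dagger$, both trajectories stop at once. Thus $\Lambda_{f,\gamma}=0$ for all $f$ and $\gamma$.

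**The laws differ.** Given the starting position, $\mathbb E[Y_0Y_1Y_3]$ is the coefficient of the corresponding monomial in the density above. Its monomials of degree three come from single factors $g$. The only monomial of $g$ whose indices have successive gaps $1$ and $2$ is $-\frac18b_2b_3b_5$. It occupies times $0,1,3$ exactly when reading starts at position $2$. So $\mathbb E[Y_0Y_1Y_3]=-\frac1{48}$, whereas $\mathbb E[Z_0Z_1Z_3]=0$. Since $H$ is independent of the signs and $\Pr(H>3)>0$, we conclude that $P_{\rm MC}\ne P_{\rm TD}$. □
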